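# A SHORT PROOF, WITH A CORRECTION, OF CONVERGENCE RATES FOR DUAL-RATE WAVELET ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall, Kerkyacharian and Picard (2004) studied a wavelet estimator which moves from a slow to a fast sampling rate wherever an empirical coefficient is large. Their main theorem, for normal errors and Hölder regularity exceeding 1/2, gives a risk bound and a bound on the fraction of time spent at the slow rate. We show that the risk bound is false as stated. In the same setting, for Haar wavelets or compactly supported wavelets with Hölder exponent 1/2, we prove the second assertion in full, and the first with one additional term. That term is attained up to a constant, and it vanishes whenever the signal has the local smoothness taken for granted in the original proof. The upper bounds follow from one Gaussian estimate for the largest coefficient error and one deterministic inequality.

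*Key words and phrases:* Convergence rates, counterexample, hard thresholding, Hölder space, rate switching, signal analysis.

## 1. Introduction

A device which records a noisy signal can save storage by sampling slowly while the signal is smooth and quickly while it is rough. Hall and Penev (2004) proposed that empirical wavelet coefficients should decide between the rates, and analysed the method for a fixed signal. Hall, Kerkyacharian and Picard (2004), hereafter HKP, studied a block-wise version uniformly over a Hölder class $\Lambda^t$. We cite their formulae with the prefix H.

Their Theorem 1 has two parts. The first, (H3.9), says that blocks assigned to the slow rate are estimated as accurately as if the signal belonged to a smoother class $\Lambda^s$, while the others enjoy the fast-grid rate for $\Lambda^t$. The second, (H3.10), says that the fraction of slowly sampled blocks is essentially the one that knowledge of the true coefficients would give.

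The first part cannot be proved as printed, because it is false. A signal in $\Lambda^t$ can consist of many fine-scale wavelets whose coefficients are too small either to trigger fast sampling or to survive thresholding. Such a signal is lost entirely, and its energy is of larger order than the claimed bound. Theorem 2 below shows this for every admissible choice of tuning parameters. Theorem 1 establishes (H3.10), and also (H3.9) once a term for the overlooked blocks is added. The estimator, function class and threshold constants are those of HKP; the conventions which they leave implicit are stated in Section 2.2.

The original argument passes through a sparsity index, a lemma and two propositions. It splits the thresholding risk into four sums, splits the risk on each block into four more, and treats the sampling fraction separately. Here the noise on each grid enters through a single random variable, the largest coefficient error. One tail bound for it controls thresholding, switching and the cost of a wrong switch. We know of no other proof or correction of the theorem.

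The tools are not new. Treating noise as a bounded perturbation goes back to Donoho (1995) and Donoho, Johnstone, Kerkyacharian and Picard (1995), and comparison with an ideal keep-or-kill risk to Donoho and Johnstone (1994). Inequality (4.1) is a variant of one used by Delyon and Juditsky (1996); see also Rigollet and Hütter (2023, Chapter 2). Signals with many small coefficients are the usual obstacle to testing regularity, as in Bull and Nickl (2013) and Carpentier (2015). Bull (2013) has stressed that adaptive sampling can exploit roughness only if that roughness is detectable. None of these results is assumed below.

## 2. Model and Estimators

### 2.1. Data and sampling grids

We observe
$$
Y_u=g(u)+\epsilon_u,\qquad u\in\mathcal I=[0,1],
$$
at points $u=i/N$, $1\le i\le N$. The slow grid has $N=v$ and the fast grid has $N=n$, where
$$
n\text{ and }v\text{ are powers of }2,\qquad v\asymp n^{\xi},\qquad 0<\xi<1. \tag{2.1}
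$$
The whole slow grid is observed, with independent $\mathrm N(0,\sigma^2)$ errors, $\sigma>0$. Given these data, the errors at those fast-grid points which are sampled are again independent $\mathrm N(0,\sigma^2)$. We attach fictitious independent errors, with the same law, to the unsampled points. Each grid then carries a complete vector of independent $\mathrm N(0,\sigma^2)$ errors.

Throughout, $1/2<t<s<r$ are fixed, $n$ is sufficiently large, and $C$ denotes constants which depend only on the fixed parameters, not on $n$, the signal, the block or the data.

### 2.2. Wavelet expansion and single-rate estimators

Let $\phi$ and $\psi$ be bounded, compactly supported, orthonormal father and mother wavelets. The basis functions of level $j$ are $\phi_{jk}(u)=2^{j/2}\phi(2^ju-k)$ and $\psi_{jk}(u)=2^{j/2}\psi(2^ju-k)$. Write $\mathcal S_{jk}$ for the support of $\psi_{jk}$. With primary resolution level $p=2^{j_0}$,
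$$
g=\sum_k\alpha_k\phi_{j_0k}+\sum_{j\ge j_0}\sum_k\beta_{jk}\psi_{jk},\qquad
\alpha_k=\int_{\mathcal I}g\phi_{j_0k},\quad \beta_{jk}=\int_{\mathcal I}g\psi_{jk}.
$$
The class $\Lambda^t(\gamma)$ is defined by
$$
\sup_k\Big|\int_{\mathcal I}g\phi_{0k}\Big|+\sup_{j\ge0}\,2^{j(t+1/2)}\sup_k|\beta_{jk}|\le\gamma, \tag{2.2}
$$
and its members are identified with their uniformly convergent wavelet series. Integrals are taken over $\mathcal I$ because these are what the empirical coefficients estimate. The proofs apply equally to periodised wavelets.

We suppose that $\phi$ and $\psi$ either satisfy a Hölder condition with exponent $1/2$, or are the left-continuous Haar functions. HKP do not list this condition, but they identify $\Lambda^t$ with the Hölder space $B_{t\infty\infty}$. Since suitable dilates of $\phi$ and $\psi$ lie in $\Lambda^t$, and $t>1/2$, that identification entails the Hölder condition. The Haar system is the one other case they mention.

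On a grid of size $N$, put
$$
\hat\alpha_k=N^{-1}\sum_{i=1}^N\phi_{j_0k}(i/N)\,Y_{i/N},\qquad
\hat\beta_{jk}=N^{-1}\sum_{i=1}^N\psi_{jk}(i/N)\,Y_{i/N},
$$
$$
\hat g=\sum_k\hat\alpha_k\phi_{j_0k}+\sum_{j=j_0}^{J}\sum_k\hat\beta_{jk}\,I(|\hat\beta_{jk}|>\delta)\,\psi_{jk},
$$
where
$$
p\asymp v^{1/(2r+1)},\qquad 2^J\asymp \frac N{\log N},\qquad \delta=K\Big(\frac{\log N}{N}\Big)^{1/2},\qquad K\ge2^{3/2}\sigma. \tag{2.3}
$$
The constant $K$ may differ between the grids. Superscripts S and F specify the slow and fast grids, and a statement without superscripts applies to both.

### 2.3. Rate-switching rule

The blocks are $\mathcal I_\ell=((\ell-1)/p,\ell/p]$, for $1\le\ell\le p$. Let $\mathcal D_\ell$ be the set of pairs $(j,k)$ such that $j_0\le j\le J^{\rm S}$ and $\mathcal S_{jk}$ meets $\mathcal I_\ell$. Choose a switching threshold $\Delta_n$ with
$$
\Delta_n=o(p^{-(s+1/2)}),\qquad \Delta_n/\delta^{\rm S}\to\infty, \tag{2.4}
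$$
and let $\mathcal E_\ell$ be the event that $\max_{\mathcal D_\ell}|\hat\beta^{\rm S}_{jk}|\le\Delta_n$. On $\mathcal I_\ell$, the dual-rate estimator $\hat g^*$ equals $\hat g^{\rm S}$ if $\mathcal E_\ell$ occurs, and $\hat g^{\rm F}$ if it does not.

## 3. Theoretical Properties

### 3.1. Main results, and discussion

For $\eta>0$, consider two deterministic counterparts of $\mathcal E_\ell$:
$$
\mathcal A_\ell:\ \max_{\mathcal D_\ell}|\beta_{jk}|\le(1+\eta)\Delta_n,\qquad
\mathcal B_\ell:\ \max_{\mathcal D_\ell}|\beta_{jk}|\le(1-\eta)\Delta_n .
$$
Let $\hat\rho$, $\rho_{\mathcal A}(g)$ and $\rho_{\mathcal B}(g)$ be the proportions of blocks satisfying $\mathcal E_\ell$, $\mathcal A_\ell$ and $\mathcal B_\ell$, respectively. Put
$$
R_a=\delta^{4a/(2a+1)}.
$$
In this notation, (H3.9) asserts that, uniformly in $g\in\Lambda^t(\gamma)$,
$$
\int_{\mathcal I}E|\hat g^*-g|^2=O\big[\rho_{\mathcal A}(g)\,R_s^{\rm S}+\{1-\rho_{\mathcal B}(g)\}\,R_t^{\rm F}\big]. \tag{3.1}
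$$

The last step of HKP's Section 4.3 treats $g$ as a member of $\Lambda^s$ on every block satisfying $\mathcal A_\ell$. To make this requirement explicit, fix any $\gamma_1>0$, and call $\mathcal I_\ell$ *smooth* if
$$
|\beta_{jk}|\le\gamma_1\,2^{-j(s+1/2)}\quad\text{for all }(j,k)\in\mathcal D_\ell. \tag{3.2}
$$
The bound in $\mathcal A_\ell$ does not decrease with $j$. It gives (3.2) at level $j_0$, but not at fine levels. Call a block *missed* if it satisfies $\mathcal A_\ell$ without being smooth, and let $\rho_{\mathcal M}(g)$ be the proportion of missed blocks.

**Theorem 1.** *Assume the conditions of Section 2, and fix $\gamma,\gamma_1,\eta>0$. Then, uniformly in $g\in\Lambda^t(\gamma)$,*
$$
\int_{\mathcal I}E|\hat g^*-g|^2=O\big[\rho_{\mathcal A}(g)\,R_s^{\rm S}+\{1-\rho_{\mathcal B}(g)\}\,R_t^{\rm F}+\rho_{\mathcal M}(g)\,R_t^{\rm S}\big], \tag{3.3}
$$
$$
P_g\{\rho_{\mathcal B}(g)\le\hat\rho\le\rho_{\mathcal A}(g)\}=1-O(n^{-B})\quad\text{for each }B>0. \tag{3.4}
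$$

**Theorem 2.** *Under the same conditions there exists $c>0$ with the following properties.*

(a) *For all large $n$ and each $m\in\{1,\dots,p\}$, some $g\in\Lambda^t(\gamma)$ has $\rho_{\mathcal M}(g)=m/p$ and*
$$
\int_{\mathcal I}E|\hat g^*-g|^2\ge c\,\rho_{\mathcal M}(g)\,R_t^{\rm S}.
$$

(b) *Some $g\in\Lambda^t(\gamma)$, not depending on $n$, has $\int_{\mathcal I}E|\hat g^*-g|^2\ge cR_t^{\rm S}$ for infinitely many $n$.*

The expression in brackets in (3.1) never exceeds $R_s^{\rm S}+R_t^{\rm F}=o(R_t^{\rm S})$. Theorem 2 therefore refutes (3.1), whether it is read uniformly in $g$, with a supremum on both sides, or for each fixed $g$. The two theorems together show that the maximal risk over $\Lambda^t(\gamma)$ is of exact order $R_t^{\rm S}$, so (H3.4) fails too.

Result (3.4) contains (H3.10), and (3.3) is exactly (3.1) when no block is missed. This is so if $g$ also lies in $\Lambda^s(\gamma_1)$. By the first part of (2.4), it is also so for large $n$ if every non-smooth block has
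$$
\max_{\mathcal D_\ell}|\beta_{jk}|\ge c_1\,p^{-(s+1/2)}
$$
for a fixed $c_1>0$. In other words, the original rate is valid when roughness is visible at coarse scales. This requirement is akin to the self-similarity condition of Picard and Tribouley (2000) and the detectability condition of Bull (2013).

Our proofs never use the joint law of the two grids. Both theorems therefore remain true if slow-grid observations are reused in the fast-grid sample.

### 3.2. Largest coefficient error

On either grid, let $M$ be the largest of the errors $|\hat\alpha_k-\alpha_k|$ and $|\hat\beta_{jk}-\beta_{jk}|$, over all $k$ and $j_0\le j\le J$.

**Lemma 1.** *Under the conditions of Section 2, for all $g\in\Lambda^t(\gamma)$ and $x>0$,*
$$
E\{(1+NM^2)\,I(M>x)\}\le CN\exp\{-4Nx^2/(9\sigma^2)\}.
$$

To see this, write $\bar f$ for the step function equal to $f(i/N)$ on $((i-1)/N,i/N]$, and take norms over $(0,1]$. A basis function $f$ of level $j\ge0$ satisfies
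$$
\|\bar f-f\|_\infty\le C2^jN^{-1/2}. \tag{3.5}
$$
In the Hölder case this follows by scaling. In the Haar case the left-hand side is zero if $2^j<N$, and is at most $2^{1+j/2}\le2^{1+j}N^{-1/2}$ otherwise.

At any point only boundedly many basis functions of each level are nonzero. Summing over levels, and using (2.2), (3.5) and $t>1/2$, we obtain
$$
\|g\|_\infty\le C,\qquad \|\bar g-g\|_\infty\le CN^{-1/2}\sum_{j\ge0}2^{-j(t-1/2)}\le CN^{-1/2}.
$$
If $j\le J$ then $\bar f-f$ vanishes outside a set of length $C2^{-j}$. So (3.5) gives $\|\bar f-f\|_1\le CN^{-1/2}$ and $\|\bar f-f\|_2^2\le C2^J/N\to0$, and in particular $\|\bar f\|_1\le\|\bar f\|_2\le1+o(1)$.

Let $Z$ be $N^{1/2}$ times the error in the empirical coefficient of $f$. It is normal, and, uniformly in $f$ and $g$,
$$
\operatorname{var}Z=\sigma^2\|\bar f\|_2^2\le\sigma^2+o(1),
$$
$$
|EZ|=N^{1/2}\Big|\int_{\mathcal I}(\bar f\bar g-fg)\Big|
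\le N^{1/2}\big(\|\bar f\|_1\|\bar g-g\|_\infty+\|\bar f-f\|_1\|g\|_\infty\big)\le C .
$$
Since $4/9<1/2$, it follows that $E[(1+Z^2)\exp\{4Z^2/(9\sigma^2)\}]\le C$. At most $CN$ of the basis functions concerned have supports meeting $\mathcal I$. Bounding a maximum by a sum, we get
$$
E\big[(1+NM^2)\exp\{4NM^2/(9\sigma^2)\}\big]\le CN,
$$
which implies the lemma.

We use the lemma at two values of $x$. Define
$$
M_+=M\,I(M>3\delta/4),\qquad W=NM_+^2,\qquad \mathcal F=\{M^{\rm S}>\eta\Delta_n\}.
$$
At $x=3\delta/4$ the exponential factor equals $N^{-K^2/(4\sigma^2)}\le N^{-2}$, so that
$$
P(M>3\delta/4)+EW\le C/N. \tag{3.6}
$$
At $x=\eta\Delta_n$ on the slow grid, $vx^2/\log n\to\infty$ by (2.1) and (2.4), so that
$$
E\{(1+W^{\rm S})\,I(\mathcal F)\}=O(n^{-B})\quad\text{for each }B>0. \tag{3.7}
$$

### 3.3. Loss on a single block

Write $L_\ell=\int_{\mathcal I_\ell}|\hat g-g|^2$. The next bound holds for every realisation of the data, and so it can be multiplied by the indicator of any switching event.

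**Proposition 1.** *Assume the conditions of Section 2, and let $g\in\Lambda^t(\gamma)$. Then*
$$
L_\ell\le Cp^{-1}(R_a+W)
$$
*holds with $a=t$ for either grid and every block, and with $a=s$ for the slow grid and every smooth block.*

## 4. Proofs of Proposition and Theorems

### 4.1. Proof of Proposition 1

For $j_0\le j\le J$,
$$
\big|\hat\beta_{jk}\,I(|\hat\beta_{jk}|>\delta)-\beta_{jk}\big|\le3\max\{\min(|\beta_{jk}|,\delta),\,M_+\}. \tag{4.1}
$$
Indeed, the left-hand side never exceeds $\delta+M$, and this is less than $3M$ if $M>3\delta/4$. Suppose instead that $M\le3\delta/4$, so that the left-hand side is at most $2\delta$. If the coefficient is discarded, the error equals $|\beta_{jk}|$. If it is kept, then $|\beta_{jk}|>\delta/4$ and the error is at most $M<3|\beta_{jk}|$. This proves (4.1). Also, $(\hat\alpha_k-\alpha_k)^2\le\delta^2+M_+^2$.

By orthonormality, $L_\ell$ is at most the sum of the squared coefficient errors over those basis functions whose supports meet $\mathcal I_\ell$. There are at most $C2^j/p$ of these at level $j\ge j_0$. Their coefficients satisfy $\beta_{jk}^2\le C2^{-j(2a+1)}$ for $j\le J$, and $\beta_{jk}^2\le C2^{-j(2t+1)}$ for $j>J$. Hence
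$$
pL_\ell\le C\Big\{2^JM_+^2+p\delta^2+\sum_{j=j_0}^{J}\min(2^{-2ja},2^j\delta^2)+\sum_{j>J}2^{-2jt}\Big\}.
$$
The first term is at most $W$, and each of the others is $O(R_a)$. For the second, use $p\le CN^{1/(2r+1)}\le C\delta^{-2/(2a+1)}$, which holds since $a<r$. For the third, split the sum at $2^j=\delta^{-2/(2a+1)}$ into two geometric series. The fourth is at most $C2^{-J}\le C\delta^2$, since $t>1/2$. ∎

### 4.2. Proof of Theorem 1

Outside $\mathcal F$, the triangle inequality gives
$$
I(\mathcal B_\ell)\le I(\mathcal E_\ell)\le I(\mathcal A_\ell)\quad\text{for all }\ell. \tag{4.2}
$$
Averaging over $\ell$ and using (3.7) proves (3.4).

Applying (4.2) outside $\mathcal F$, and Proposition 1 on $\mathcal F$, we find that
$$
\int_{\mathcal I}|\hat g^*-g|^2\le\sum_{\ell=1}^pI(\mathcal A_\ell)L_\ell^{\rm S}+\sum_{\ell=1}^p\{1-I(\mathcal B_\ell)\}L_\ell^{\rm F}+C\{(1+W^{\rm S})I(\mathcal F)+W^{\rm F}\}. \tag{4.3}
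$$
By (3.6), $EW\le CR_a$, and so $EL_\ell\le Cp^{-1}R_a$ in each case covered by the proposition. In the first sum take $a=s$ for smooth blocks and $a=t$ for missed blocks. In the second take $a=t$. This produces the three terms of (3.3).

By (3.6) and (3.7), the last term of (4.3) has expectation $O(n^{-1})$. It is absorbed by the others, because $n^{-1}\le C\min(R_s^{\rm S},R_t^{\rm F})$ and $\rho_{\mathcal A}+(1-\rho_{\mathcal B})\ge1$. ∎

### 4.3. Proof of Theorem 2

Write $\delta=\delta^{\rm S}$, and let $j_1$ be the largest integer for which $\gamma2^{-j_1(t+1/2)}\ge\delta/4$. Then
$$
2^{j_1}\asymp(v/\log v)^{1/(2t+1)},\qquad 2^{j_1}\delta^2\asymp R_t^{\rm S}.
$$
In particular $2^{j_1}/p\to\infty$, and $j_0\le j_1\le J^{\rm S}$ for large $n$. Define
$$
h=\frac{\delta}{4}\sum_{k\,:\,\mathcal S_{j_1k}\subset(0,\,m/p)}\psi_{j_1k},
$$
which belongs to $\Lambda^t(\gamma)$. For large $n$, each of the first $m$ blocks contains at least $2^{j_1}/(2p)$ of these supports. Hence, for some $c>0$,
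$$
\int_{\mathcal I} h^2\ge2c\,(m/p)\,R_t^{\rm S}. \tag{4.4}
$$
For the signal $h$ every $\mathcal A_\ell$ holds, since $\delta\le\Delta_n$. Moreover $\delta/4>\gamma_12^{-j_1(s+1/2)}$ for large $n$, since $s>t$. The missed blocks are therefore precisely the first $m$, and $\rho_{\mathcal M}(h)=m/p$.

Now let $g\in\Lambda^t(\gamma)$ be any signal whose coefficients $\beta_{jk}$ agree with those of $h$ for $j_0\le j\le J^{\rm S}$. By (3.6), the event $M^{\rm S}\le3\delta/4$ has probability at least $1/2$. On that event $|\hat\beta_{jk}^{\rm S}|\le\delta\le\Delta_n$ at all these levels. No block switches and no mother-wavelet coefficient is kept, so $\hat g^*=\sum_k\hat\alpha_k^{\rm S}\phi_{j_0k}$.

This function is orthogonal to $h$ on $\mathcal I$, because $h$ is supported in $\mathcal I$. Thus $\int_{\mathcal I}(g-\hat g^*)h=\int_{\mathcal I}h^2$, and the Cauchy–Schwarz inequality gives $\int_{\mathcal I}|\hat g^*-g|^2\ge\int_{\mathcal I}h^2$. By (4.4),
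$$
\int_{\mathcal I}E|\hat g^*-g|^2\ge c\,(m/p)\,R_t^{\rm S}. \tag{4.5}
$$
Taking $g=h$ proves (a).

For (b), choose large $n_1<n_2<\cdots$ for which the ranges of levels $[j_0,J^{\rm S}]$ are pairwise disjoint; this is possible because $j_0\to\infty$. Let $h_i$ be the function $h$ for $n=n_i$ and $m=p$, and put $g=\sum_ih_i$. The summands occupy distinct levels, so $g\in\Lambda^t(\gamma)$. When $n=n_i$, the coefficients of $g$ and $h_i$ agree for $j_0\le j\le J^{\rm S}$, and (4.5) applies with $m=p$. ∎
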